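# The Gradient-Projection Algorithm Can Fail to Converge Strongly for Almost Every Linear Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract** In an infinite-dimensional Hilbert space the gradient-projection algorithm (GPA) may converge only weakly. The known examples are single, finely tuned problems, so one may hope that a random linear perturbation of the objective removes the difficulty. We show that it need not. We construct a convex function $f$ on $\ell^2$, with $1$-Lipschitz gradient, such that $f-\langle b,\cdot\rangle$ has an unconstrained minimizer for every $b$ and the following holds. Fix any starting point and any affine subspace of finite dimension at least three. Then, for almost every $b$ in that subspace, no stepsize sequence contained in a compact subinterval of $]0,2[$ makes the iterates converge in norm. In particular, strong convergence has probability zero under every Gaussian perturbation of rank at least three. The number three is optimal. For every convex problem with $L$-Lipschitz gradient in a separable Hilbert space, each line or plane has a dense set of translates on which almost every consistent perturbed problem is solved in norm by the GPA, from every starting point and for all stepsizes in a compact subinterval of $]0,2/L[$.

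**Keywords** Gradient-projection algorithm · Strong convergence · Linear perturbation · Gaussian null set · Well-posedness · Proximal point algorithm

## 1 Introduction

The gradient-projection algorithm (GPA) minimizes a smooth convex function $f$ over a closed convex subset $C$ of a Hilbert space $H$. Its iterates converge weakly whenever a minimizer exists [1]. Xu [2] derived this from the theory of averaged mappings, and deduced from Hundal's example [3] that the convergence need not be strong. He then asked how the algorithm should be changed to obtain strong convergence, and gave three answers: viscosity, additional projections, and Tikhonov regularization.

How often is such a change needed? The counterexamples for averaged mappings [4], gradient flows [5], the proximal point algorithm [6] and alternating projections [3, 7] each concern one carefully built problem. So do the recent examples for Cesàro means [8] and for FISTA [9]. A natural test of their robustness is to replace $f$ by $f-\langle b,\cdot\rangle$ and to let $b$ vary.

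In the sense of Baire category, the test is reassuring. If the optimal value is finite for all $b$, then it is Fréchet differentiable at a generic $b$ [10], and at such a $b$ every minimizing sequence converges in norm. See also [11] for generic behavior of the proximal point algorithm. In finite dimensions, good behavior under almost all linear perturbations is a familiar principle [12].

For measure in infinite dimensions, this argument breaks down. Matoušek and Matoušková [13] constructed an equivalent norm on $\ell^2$ that is Fréchet differentiable only on a Gaussian null set. Their theorem, however, only makes *some* minimizing sequence diverge. It does not decide what the GPA does, since the GPA converges strongly on many ill-posed problems, including all consistent unconstrained least-squares problems.

We answer the question for stepsizes that stay away from $0$ and $2/L$, where $L$ is a Lipschitz constant of $\nabla f$. The answer depends on the number of parameters in the perturbation.

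- There is one function $f$ on $\ell^2$, with $C=H$, for which strong convergence from any prescribed starting point fails almost everywhere on *every* affine subspace of finite dimension at least three (Theorem 5.1). This remains so if the stepsizes are chosen with knowledge of $b$.
- Nothing of this kind can happen in dimensions one and two. For every problem in a separable space, a dense set of translates of any line or plane gives strong convergence for almost all consistent perturbations (Theorem 4.1).

Two earlier ideas enter the construction. The slowly turning polygon is the mechanism behind [3, 4]. From [13] comes the idea of raising a quadratic by affine functions whose slopes use coordinates beyond those of their base points. To carry a whole trajectory, these slopes must vary continuously with the base point. We arrange this with the classical embedding of the Gaussian kernel, and then show that the actual iterates follow the polygon.

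Section 2 fixes the setting, and Sect. 3 gives estimates for the GPA. The positive theorem is proved in Sect. 4 and the counterexample is built in Sect. 5. Section 6 treats Gaussian perturbations and the proximal point algorithm, and Sect. 7 concludes.

## 2 Preliminaries

Throughout, $H$ is a separable real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $f:H\to\mathbb R$ is convex with $L$-Lipschitz gradient. For $b\in H$ we consider the problem
$$\underset{x\in C}{\text{minimize}}\ \ f(x)-\langle b,x\rangle. \tag{1}$$
We call (1) *consistent* if it has a solution. In that case $F_b$ denotes the objective minus its minimum value. The GPA is
$$x_{n+1}:=\mathrm{Proj}_C\big(x_n-\gamma_n(\nabla f(x_n)-b)\big),\qquad x_0\in C. \tag{2}$$
The stepsizes are *admissible* if, for some constants $\underline\gamma,\bar\gamma$,
$$0<\underline\gamma\le\gamma_n\le\bar\gamma<2/L\qquad(n\ge0). \tag{3}$$
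By the Baillon–Haddad theorem, $\nabla f$ is $(1/L)$-inverse strongly monotone. Hence $I-\gamma_n\nabla f$ is nonexpansive, and so is each step of (2).

**Theorem 2.1** ([1], [2, Theorem 4.1 and its proof]) *Let (1) be consistent and the stepsizes admissible. Then $\|x_n-p\|$ is nonincreasing for every solution $p$, and $\{x_n\}$ converges weakly to a solution.*

We also use three standard facts.

**Proposition 2.1**

(i) ([14, Theorem 18.15]) *Let $\phi:H\to\mathbb R$ be continuous with $\phi-\frac12\|\cdot\|^2$ convex. Then $f:=\phi^*$ is finite and has a $1$-Lipschitz gradient, and $\nabla f(x)=q$ iff $x\in\partial\phi(q)$. Moreover, $I-\nabla f=\mathrm{prox}_h$, where $h:=(\phi-\frac12\|\cdot\|^2)^*$.*

(ii) (Density of proximal subgradients [15, Chap. 1], applied to $-\Psi$.) *If $\Psi:H\to\mathbb R$ is continuous, then for a dense set of points $a$ there is a constant $M_a$ such that, for all sufficiently small $w$,*
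$$\Psi(a+w)+\Psi(a-w)-2\Psi(a)\le M_a\|w\|^2 .$$

(iii) (Alexandrov's theorem [16].) *A Lipschitz convex function $\varphi$ on a Euclidean space has, at almost every $s$, a gradient and a constant $M(s)$ such that $\varphi(s+u)\le\varphi(s)+\langle\nabla\varphi(s),u\rangle+\frac12M(s)\|u\|^2$ for all $u$.*

The letter $M$ denotes constants that may change from line to line.

## 3 Estimates for the Gradient-Projection Algorithm

The first lemma is standard.

**Lemma 3.1** *Let $p$ solve (1) and let (3) hold. With $M$ depending only on $L,\underline\gamma,\bar\gamma$, we have:*

(i) $\|x_{n+1}-x_n\|^2\le M\,(F_b(x_n)-F_b(x_{n+1}))$;

(ii) $\sum_{n\ge0}F_b(x_n)\le M(\|x_0-p\|^2+F_b(x_0))$, *and hence* $nF_b(x_n)\to0$;

(iii) *if $C=H$, then* $\|\nabla f(x_n)-b\|\le M\|x_0-p\|/(n+1)$.

*Proof* The projection inequality, convexity and the descent lemma give, for $z\in C$,
$$\gamma_n^{-1}\langle x_{n+1}-x_n,x_{n+1}-z\rangle\le F_b(z)-F_b(x_{n+1})+\tfrac L2\|x_{n+1}-x_n\|^2. \tag{4}$$
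Taking $z=x_n$ gives (i). Taking $z=p$, summing and using (i) gives the bound in (ii). Since $F_b(x_n)$ is nonincreasing, $nF_b(x_n)\to0$.

For (iii), put $\xi_n:=\nabla f(x_n)-b$. Inverse strong monotonicity yields
$$\|\xi_{n+1}\|^2-\|\xi_n\|^2\le\big(1-\tfrac{2}{\gamma_nL}\big)\|\xi_{n+1}-\xi_n\|^2\le0.$$
Since $F_b(x_0)\le\frac L2\|x_0-p\|^2$, parts (i) and (ii) give
$$(n+1)\|\xi_{2n}\|^2\le\sum_{k=n}^{2n}\|\xi_k\|^2\le MF_b(x_n)\le\frac{M\|x_0-p\|^2}{n+1}.\qquad\square$$

The next proof uses a comparison of interpolants that is familiar from the error analysis of gradient flows [17].

**Lemma 3.2** *Let (1) be consistent. If the GPA with $\gamma_n\equiv1/L$ converges in norm from every point of $C$, then so does the GPA with any admissible stepsizes.*

*Proof* Let $\{x_n\}$ be generated with admissible stepsizes, and fix $N$. Let $x(t)$ interpolate $x_N,x_{N+1},\dots$ linearly, the $n$th step taking time $\gamma_n$. During that step $F_b(x(t))\le F_b(x_n)$. So (4) and Lemma 3.1(i) give
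$$\langle\dot x(t),x(t)-z\rangle\le F_b(z)-F_b(x(t))+M\big(F_b(x_n)-F_b(x_{n+1})\big),\qquad z\in C.$$
The same holds for the interpolant $\tilde x(t)$ of the sequence with stepsize $1/L$ started at $x_N$.

Take $z=\tilde x(t)$ in the first inequality and $z=x(t)$ in the second, add, and integrate. This gives $\|x(t)-\tilde x(t)\|^2\le MF_b(x_N)$ for all $t$. As $\tilde x(t)$ converges in norm,
$$\limsup_{m,n\to\infty}\|x_m-x_n\|^2\le MF_b(x_N).$$
Now let $N\to\infty$. $\square$

## 4 Perturbations with at Most Two Parameters

**Theorem 4.1** *Let $E\subset H$ be a subspace of dimension one or two. There is a dense set of points $a\in H$ with the following property. For Lebesgue-almost every $b\in a+E$, if (1) is consistent, then the GPA converges in norm from every $x_0\in C$ and for all admissible stepsizes.*

*Proof* (1°) *Choice of $a$.* Fix $o\in C$. For $R\in\mathbb N$ put
$$C_R:=\{x\in C:\|x-o\|\le R\},\qquad \phi_R(b):=\max_{x\in C_R}\{\langle b,x\rangle-f(x)\}.$$
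The function $\phi_R$ is convex and $(\|o\|+R)$-Lipschitz. Let $\mathcal N$ be the standard Gaussian measure on $E$. Apply Proposition 2.1(ii) to
$$\Psi(a):=\sum_{R\ge1}2^{-R}\int_E\big(\phi_R(a+s)-\phi_R(0)\big)\,d\mathcal N(s).$$
Second differences of convex functions are nonnegative. So, for a dense set of $a$, for all $R$ and all small $w$,
$$\int_E\big[\phi_R(a+s+w)+\phi_R(a+s-w)-2\phi_R(a+s)\big]\,d\mathcal N(s)\le2^RM_a\|w\|^2. \tag{5}$$
Fix such an $a$.

It suffices to show, for each $R$ and each $x_0\in C_R$, that the GPA on $C_R$ with stepsize $1/L$ converges in norm for almost every $b\in a+E$. Indeed, for a consistent problem each GPA sequence on $C$ is bounded, and hence is a GPA sequence on some $C_R$. We therefore obtain convergence from a countable dense set of starting points. Nonexpansiveness extends it to all starting points, and Lemma 3.2 extends it to all admissible stepsizes.

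(2°) *A compact set of bad parameters.* Fix $R$ and $x_0$, and write $\phi:=\phi_R$. For the problem on $C_R$ with $b=a+s$, let $x_n(s)$ be the iterates, $p(s)$ their weak limit, and $F_s$ the objective gap. Note that $p(s)\in\partial\phi(a+s)$.

Suppose that norm convergence fails on a set of positive measure. We use Theorem 2.1, Lemma 3.1(ii), Proposition 2.1(iii), and the theorems of Egorov and Lusin. They provide a compact set $K\subset E$ of positive measure and constants $c,M_0>0$ such that:

- $\|x_n(s)-p(s)\|\ge c$ for all $s\in K$ and all $n$;
- $\varepsilon_n:=\sup_{s\in K}F_s(x_n(s))=o(1/n)$;
- $p$ is norm continuous on $K$;
- $\phi(a+s+u)\le\phi(a+s)+\langle p(s),u\rangle+\frac12M_0\|u\|^2$ for $s\in K$, $u\in E$.

(3°) *Nearby parameters give nearby iterates.* For $x\in C_R$ and $s\in K$, the last property gives $\langle u,x-p(s)\rangle\le F_s(x)+\frac12M_0\|u\|^2$ for all $u\in E$. Thus
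$$\|\mathrm{Proj}_E(x-p(s))\|^2\le2M_0F_s(x). \tag{6}$$
Let $s,s'\in K$. Since $F_s(p(s'))\le\langle s'-s,p(s')-p(s)\rangle$, (6) gives
$$\|\mathrm{Proj}_E(p(s)-p(s'))\|\le2M_0\|s-s'\|.$$
Put $\Delta_k:=x_k(s)-x_k(s')$. Using (6) again, we obtain $\|\mathrm{Proj}_E\Delta_k\|\le M(\|s-s'\|+k^{-1/2})$ for $k\ge1$.

The projection onto $C_R$ is firmly nonexpansive and $I-\nabla f/L$ is nonexpansive. Hence
$$\|\Delta_{k+1}\|^2\le\|\Delta_k\|^2+\tfrac2L\langle s-s',\Delta_{k+1}\rangle .$$
Summation yields
$$\|x_n(s)-x_n(s')\|^2\le M\big(n\|s-s'\|^2+\sqrt n\,\|s-s'\|\big). \tag{7}$$

(4°) *The contradiction.* Let $s_0$ be a density point of $K$, and put
$$K_n:=\{s\in K:\|s-s_0\|\le\delta/\sqrt n\},\qquad w_n:=\frac{x_n(s_0)-p(s_0)}{\|x_n(s_0)-p(s_0)\|}.$$
Fix $\delta>0$ small. By (7) and the continuity of $p$, for large $n$ we have $\langle w_n,x_n(s)-p(s)\rangle\ge c/2$ on $K_n$. Because $\dim E\le2$, we also have $\mathcal N(K_n)\ge\kappa/n$ for large $n$, with some $\kappa>0$.

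Fix $\lambda>0$ and take $w=\lambda w_n/n$ in (5). Bound $\phi(a+s+w)$ from below using the point $x_n(s)$, and $\phi(a+s-w)$ using the point $p(s)$. On $K_n$, for large $n$, the integrand is then at least
$$\frac{\lambda c}{2n}-\varepsilon_n\ge\frac{\lambda c}{4n}.$$
Hence $\lambda c\kappa/4\le2^RM_a\lambda^2$. This is false for small $\lambda$. $\square$

**Remark 4.1** In dimension two, the two sides of (5) are both of order $n^{-2}$. The argument succeeds only because the objective gap is $o(1/n)$ rather than $O(1/n)$.

## 5 Perturbations with Three or More Parameters

**Theorem 5.1** *Let $C=H=\ell^2$. There is a convex function $f$ with $1$-Lipschitz gradient such that (1) is consistent for every $b$ and the following holds. Let $\chi:H\to H$ be any Lipschitz map, for instance a constant. Let $G$ be the set of $b$ for which the GPA started at $x_0=\chi(b)$ converges in norm for at least one admissible stepsize sequence (with $L=1$). Then $G\cap V$ is Lebesgue null in $V$ for every affine subspace $V$ with $3\le\dim V<\infty$.*

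We first construct unit vectors that depend on a point $y$ and are, for most $b$, almost orthogonal to $b$ when $y$ is near $b$. We then draw a polygon in the frame formed by these vectors. The function $f$ will make the iterates follow that polygon.

### 5.1 Fields of Unit Vectors

Write $y(i)$ for the $i$th coordinate of $y\in\ell^2$. Let $\Pi_m$ be the projection onto the first $m$ coordinates, and $\Pi_m^\perp:=I-\Pi_m$. Put
$$\Lambda_k:=2^{-(1^3+\cdots+(k-1)^3)},\qquad\rho_k:=\Lambda_k^{0.49},\qquad J:=\{2^{10l}:l\ge2\},\qquad r_j:=j^{-1/10}.$$
Then $\Lambda_{k+1}=2^{-k^3}\Lambda_k$ and $\log\Lambda_{k+1}/\log\Lambda_k\to1$. Also,
$$\sum_{j\in J}r_j=\tfrac12,\qquad\sum_{j\in J,\ j>2^{10k}}r_j\le2^{-k}. \tag{8}$$

Let $\mu$ range over the finitely supported multi-indices. Choose an injection
$$(j,k,\alpha,\mu)\mapsto\iota(j,k,\alpha,\mu)\in\mathbb N\qquad(j\in J,\ k\ge j,\ \alpha\in\mathbb Z)$$
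whose value exceeds $2^{10k}$ and every element of the support of $\mu$. This is possible because the domain is countable. We call $k$ the *level* and $\alpha$ the *label*.

For $y\in H$, let $u_{jk\alpha}(y)$ have the entry
$$e^{-\|y\|^2/(2\rho_k^2)}\,\frac{(y/\rho_k)^\mu}{\sqrt{\mu!}}$$
at position $\iota(j,k,\alpha,\mu)$, and zeros elsewhere. Vectors with different triples $(j,k,\alpha)$ have disjoint supports. From $\sum_\mu y^\mu\tilde y^\mu/\mu!=e^{\langle y,\tilde y\rangle}$ we get
$$\langle u_{jk\alpha}(y),u_{jk\alpha}(\tilde y)\rangle=e^{-\|y-\tilde y\|^2/(2\rho_k^2)}. \tag{9}$$
Thus $u_{jk\alpha}$ is a $(1/\rho_k)$-Lipschitz map into the unit sphere. Positions up to $m+1$ come only from multi-indices supported in $\{1,\dots,m\}$. Hence
$$\|\Pi_{m+1}u_{jk\alpha}(y)\|\le e^{-\|\Pi_m^\perp y\|^2/(2\rho_k^2)}. \tag{10}$$

Let $\pi'_j$ be the projection onto the coordinates $1,\dots,j$ and $\iota(j,j,\cdot,\cdot)$. Let $\pi_j$ be the projection onto the coordinates $1,\dots,j$ and $\iota(j,k,\cdot,\cdot)$, $k>j$.

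The next lemma is where the dimension three is used.

**Lemma 5.1** *Let $B$ be a closed unit ball in a three-dimensional affine subspace $V$. Outside a subset of $B$ whose outer measure tends to zero as $j\to\infty$ in $J$, every $b\in B$ satisfies, for all $y\in H$, $\alpha\in\mathbb Z$ and $k>j$,*
$$\begin{aligned}|\langle u_{jj\alpha}(y),b\rangle|&\le\tfrac1{16}\|y-\pi'_jb\|^2+\Lambda_j^{1.02},\\ |\langle u_{jk\alpha}(y),b\rangle|&\le\tfrac1{16}\|y-\pi_jb\|^2+\Lambda_k^{1.02}.\end{aligned} \tag{11}$$

*Proof* We prove the second inequality, writing $\pi:=\pi_j$. The first is proved in the same way. Take $j$ so large that $\|\pi b-\pi\tilde b\|\ge\frac12\|b-\tilde b\|$ on $V$.

For small $\Delta>0$, let $Z_\Delta$ be the set of $b\in B$ for which some $u=u_{jk\alpha}(y)$, $k>j$, satisfies
$$\rho_k\le\Delta^{1.04},\qquad\|y-\pi b\|\le\Delta,\qquad|\langle u,b\rangle|>\Delta^{2.2}.$$
We claim that $Z_\Delta$ has outer measure at most $M\Delta^{0.2}$. Here $M$, and the required smallness of $\Delta$, do not depend on $j$.

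The numbers $\tau_m:=\max_{b\in B}\|\Pi_m^\perp\pi b\|$ decrease to zero, and $\tau_0\ge1/2$. Choose $m$ with $\tau_{m+1}\le\Delta^{0.8}<\tau_m$. Some scalar component of the affine map $b\mapsto\Pi_m^\perp\pi b$ exceeds $\Delta^{0.8}$ at a point of $B$. So the set of $b\in B$ with $\|\Pi_m^\perp\pi b\|\le2\Delta$ lies in a slab of width $M\Delta^{0.2}$. We discard this slab.

Let $b$ be a remaining point of $Z_\Delta$, with corresponding $u$ and $y$. Then $\|\Pi_m^\perp y\|\ge\Delta$, so (10) gives
$$\|\Pi_{m+1}u\|\le\eta:=\exp(-\tfrac12\Delta^{-0.08}).$$
Since $\pi u=u$, it follows that $|\langle u,\Pi_{m+1}^\perp\pi b\rangle|\ge\frac12\Delta^{2.2}$. The vector $\Pi_{m+1}^\perp\pi b$ has norm at most $\Delta^{0.8}$. It lies in $W:=\mathrm{span}(\Pi_{m+1}^\perp\pi B)$, which has dimension at most four. Therefore
$$\|\mathrm{Proj}_Wu\|\ge\tfrac12\Delta^{1.4}.$$

Take a maximal $6\Delta$-separated set of remaining points, say $N$ of them. By volume, $N\le M\Delta^{-3}$. The corresponding points $y$ are $\Delta$-separated. By (9), the corresponding unit vectors $u_1,\dots,u_N$ have mutual inner products in $[0,\eta]$. Their Gram matrix thus has norm at most $1+N\eta\le2$, and so
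$$\tfrac14N\Delta^{2.8}\le\sum_{l=1}^N\|\mathrm{Proj}_Wu_l\|^2\le2\dim W\le8.$$
The remaining points are therefore covered by at most $32\Delta^{-2.8}$ balls of radius $6\Delta$ in $V$. This proves the claim.

Now fix a small power of two $\Delta_0$, and discard $Z_\Delta$ for all powers of two $\Delta\le\Delta_0$. The discarded set has outer measure at most $M\Delta_0^{0.2}$. Let $b$ be outside it, let $j$ be large, and put $\delta:=\|y-\pi b\|$.

If $\delta\le\Delta_0$, use the least power of two $\Delta\ge\max\{\delta,\rho_k^{1/1.04}\}$. Since $0.49\cdot2.2/1.04>1.02$, we get
$$|\langle u_{jk\alpha}(y),b\rangle|\le(2\delta)^{2.2}+(2\rho_k^{1/1.04})^{2.2}\le\tfrac1{16}\delta^2+\Lambda_k^{1.02}.$$
If $\delta>\Delta_0$, then $|\langle u_{jk\alpha}(y),b\rangle|\le\max_{\tilde b\in B}\|\Pi_j^\perp\tilde b\|\le\Delta_0^2/16$ for large $j$. As $\Delta_0$ is arbitrary, the lemma follows. $\square$

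### 5.2 The Objective Function

Fix $j\in J$, and take an auxiliary Hilbert space with orthonormal basis $\mathbf e_j,\mathbf e_{j+1},\dots$. We define vertices $w_i$ and costs $c_i$, starting from $w_0:=\mathbf e_j$ and $c_0:=\Lambda_j$.

The indices $i\ge1$ are grouped into consecutive *turns* $k=j,j+1,\dots$, and turn $k$ has $k^2$ indices. If $i$ is the $p$th index of turn $k$, put $\theta:=p\pi/(2k^2)$. Let $w_i$ be the projection of $w_{i-1}$ onto the line through $\cos\theta\,\mathbf e_k+\sin\theta\,\mathbf e_{k+1}$, and set
$$c_i:=2^{-k}c_{i-1},\qquad\nu_i:=\sin\theta\,\mathbf e_k-\cos\theta\,\mathbf e_{k+1},\qquad\lambda_i:=\|w_{i-1}-w_i\|,\qquad\epsilon_i:=c_{i-1}/\lambda_i.$$
At the end of turn $k$, the vertex is a multiple of $\mathbf e_{k+1}$ and the cost is $\Lambda_{k+1}$.

**Lemma 5.2** *Let $m\ge0$ and let $i$ belong to turn $k$.*

(i) $\frac12\le\|w_m\|\le1$. *If $\Lambda_{l+1}<c_m\le\Lambda_l$, then $w_m$ is a nonnegative combination of $\mathbf e_l$ and $\mathbf e_{l+1}$.*

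(ii) $w_{i-1}=w_i+\lambda_i\nu_i$, $\ \langle w_i,\nu_i\rangle=0$, *and* $1/(2k^2)\le\lambda_i\le1$.

(iii) $t\langle w_m,\nu_i\rangle\le c_m$ *whenever* $0\le t\le\epsilon_i$.

*Proof* We have
$$\prod_{k\ge j}\cos^{k^2}\!\Big(\frac{\pi}{2k^2}\Big)\ge1-\sum_{k\ge j}\frac{\pi^2}{8k^2}\ge\frac12,$$
and (i) and (ii) follow from the construction. In (iii), if $m\ge i$ then $\langle w_m,\nu_i\rangle\le0$. If $m=i-1$, then $\epsilon_i\langle w_m,\nu_i\rangle=c_m$. If $m\le i-2$, then $\epsilon_i\le2k^22^{1-k}c_{i-2}\le c_m$. $\square$

Choose $\sigma:J\to\mathbb N$ with $\sigma(j)\le j$, taking every value infinitely often. The label of a point $y\in H$ is
$$\alpha_j(y):=\lfloor2^{j^2}y(\sigma(j))\rfloor.$$
For $y',y\in H$ and $\alpha=\alpha_j(y)$, define a linear isometry $U(y',y)$ into $H$ by
$$\mathbf e_j\mapsto u_{jj\alpha}(y'),\qquad\mathbf e_k\mapsto u_{jk\alpha}(y)\quad(k>j).$$
For $q\in H$, put
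$$g_{y',y,m}(q):=\langle U(y',y)(w_m-w_0),q\rangle-c_m-\tfrac12\|y'-\pi'_jq\|^2-\tfrac12\|y-\pi_jq\|^2,$$
$$\psi_j(q):=\sup\{g_{y',y,m}(q):y',y\in H,\ m\ge0\}.$$

Each $g_{y',y,m}+\|\cdot\|^2$ is convex, and hence so is $\psi_j+\|\cdot\|^2$. Also $-1\le\psi_j(q)\le2\|q\|$. So the functions $\psi_j$ have one-sided directional derivatives, and they are Lipschitz on bounded sets, uniformly in $j$. Note that $\psi_j(q)$ depends only on the coordinates $1,\dots,j$ and $\iota(j,\cdot,\cdot,\cdot)$ of $q$.

Finally, define
$$\phi:=\|\cdot\|^2+\sum_{j\in J}r_j\psi_j,\qquad f:=\phi^*. \tag{12}$$
By (8), $\phi$ is continuous and $\phi-\frac12\|\cdot\|^2$ is convex. By Proposition 2.1(i), $f$ has a $1$-Lipschitz gradient. The solution set of (1) is $\partial\phi(b)$, which is nonempty, and is uniformly bounded for bounded $b$.

### 5.3 Proof of Theorem 5.1

The pairs $(b,\{\gamma_n\})$ that give a Cauchy sequence form a Borel set. So $G$ is analytic, and therefore universally measurable. By Fubini's theorem we may assume that $\dim V=3$.

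By countable additivity we may fix a closed unit ball $B\subset V$ and the constants $\underline\gamma,\bar\gamma$ in (3). Below, $M$ depends only on $B,\chi,\underline\gamma,\bar\gamma$. With $\xi_n:=\nabla f(x_n)-b$, Lemma 3.1(iii) gives
$$x_{n+1}=x_n-\gamma_n\xi_n,\qquad x_n\in\partial\phi(b+\xi_n),\qquad\|\xi_n\|\le M/(n+1). \tag{13}$$

Choose a coordinate $\sigma$ that is not constant on $V$. We let $j\to\infty$ through those $j\in J$ with $\sigma(j)=\sigma$. All estimates are for large $j$, uniformly in $b\in B$ and in the stepsizes. Write
$$r:=r_j,\qquad\pi:=\pi_j,\qquad\pi':=\pi'_j,\qquad\alpha:=\alpha_j(b),\qquad z_n:=(x_n-2b)/r.$$
For $l\ge j$, let $R_l$ be the projection onto the coordinates $\iota(j,k,\alpha,\cdot)$, $k\ge l$.

(1°) *Exceptional sets.* We remove three subsets of $B$, each of outer measure $o(1)$ as $j\to\infty$.

The first is the exceptional set of Lemma 5.1. The second is the set where $b(\sigma)$ is within $4^{-j^2}$ of $2^{-j^2}\mathbb Z$; it has measure at most $M2^{-j^2}$. Outside it,
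$$\|y-\pi b\|<4^{-j^2}\ \Longrightarrow\ \alpha_j(y)=\alpha. \tag{14}$$

For the third, note that the vector $x_j-2b$ is bounded. It is also an $Mj$-Lipschitz function of $(b,\gamma_0,\dots,\gamma_{j-1})$ in the maximum norm. So the set of all its possible values has a bounded $(1/j)$-net with at most $(Mj^2)^{j+3}$ points.

Call a label $\beta$ *occupied* if some net point has a component of norm greater than $1/j$ on the coordinates $\iota(j,\cdot,\beta,\cdot)$. There are at most $(Mj^2)^{j+4}$ occupied labels. Each label is taken on a subset of $B$ of measure at most $M2^{-j^2}$. We remove those $b$ whose label is occupied. For the others, whatever the stepsizes,
$$\|R_jz_j\|\le2/(jr). \tag{15}$$

From now on $b$ lies outside the three sets. It remains to show that $\{x_n\}$ does not converge in norm.

(2°) *A reference sequence.* Put $N_0:=2^{-j}/c_0$ and $N_i:=1/c_{i-1}$ for $i\ge1$. *Stage $0$* consists of the times $j\le n<N_0$, and *stage $i$* of the times $N_{i-1}\le n<N_i$. If $i$ belongs to turn $k$, we also say that these times belong to turn $k$. They then satisfy
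$$2^{-k}/\Lambda_k\le n\le1/\Lambda_{k+1}. \tag{16}$$

During stage $0$, set $\omega_n:=w_0$, and also set $\omega_{N_0}:=w_0$. During stage $i\ge1$, set
$$\omega_{n+1}:=\omega_n-\frac{\gamma_n}{r}t_n\nu_i,\qquad t_n:=\min\Big\{\epsilon_i,\frac{r}{\gamma_n}\langle\omega_n,\nu_i\rangle\Big\}.$$
Thus $\omega_n$ moves along the edge from $w_{i-1}$ to $w_i$ and stops at $w_i$. It arrives within the stage, because the stage has at least $N_i/2$ steps and
$$\frac{\underline\gamma\,\epsilon_iN_i}{2r}=\frac{\underline\gamma}{2r\lambda_i}\ge1\ge\lambda_i.$$

Let $\bar c_n$ be the cost interpolated linearly along the edge at $\omega_n$, with $\bar c_n:=c_0$ in stage $0$. Then $\bar c_n\le1/n$ always. In stage $i$ of turn $k$ we also have
$$\epsilon_i\le2k^2/n,\qquad \bar c_n-t_n\langle\omega_n,\nu_i\rangle\le c_i+(\epsilon_i-t_n)\langle\omega_n,\nu_i\rangle\le c_i+2\epsilon_i^2/r. \tag{17}$$
The last inequality holds because $t_n<\epsilon_i$ implies $\langle\omega_n,\nu_i\rangle\le2\epsilon_i/r$.

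Put $\bar U:=U(\pi'b,\pi b)$ and $\bar v_n:=\bar U(\omega_n-w_0)$. Let $l=l(n)$ be $j$ in stage $0$, and $\max\{j,k-1\}$ in turn $k$. Write $R:=R_l$ and define
$$D_n:=\|R(z_n-\bar v_n)\|^2,\qquad d_n:=t_n\bar U\nu_i-R\xi_n.$$
In stage $0$ the first term of $d_n$ is omitted. We have $Rd_n=d_n$, and the projections $R$ decrease with $n$. So (13) gives
$$D_{n+1}\le D_n+\frac{2\gamma_n}{r}\langle z_n-\bar v_n,d_n\rangle+\frac{4}{r^2}\|d_n\|^2. \tag{18}$$
We shall show that $D_n$ stays small.

(3°) *Reduction to one nearly active function.* Put $q:=b+\xi_n$ and $d:=d_n$. The coordinates in the range of $R$ exceed $2^{10l}$. So a function $\psi_{j'}$ with $j'\ne j$ can depend on them only if $j'>2^{10l}$. From $\langle x_n,d\rangle\le\phi'(q;d)$ and (8) we obtain
$$\langle z_n,d\rangle\le\psi_j'(q;d)+Mr^{-1}(n^{-1}+2^{-l})\|d\|.$$

There is a function $g=g_{y',y,m}$ such that
$$g(q)\ge\psi_j(q)-n^{-2},\qquad\psi_j'(q;d)\le\langle\nabla g(q),d\rangle+n^{-2}. \tag{19}$$
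To see this, choose $g$ within $\tau^2$ of the supremum at $q+\tau d$. Its parameters $y',y$ remain bounded as $\tau\downarrow0$, so $g(q)-\psi_j(q)\to0$. By the concavity of $g$,
$$\psi_j(q+\tau d)-\psi_j(q)\le\tau\langle\nabla g(q),d\rangle+\tau^2.$$
A small $\tau$ gives (19).

For this $g$, put
$$U:=U(y',y),\qquad v:=U(w_m-w_0),\qquad\delta:=\|y-\pi b\|,\qquad\delta':=\|y'-\pi'b\|.$$
Then $\nabla g(q)=v+\pi'(y'-\pi'q)+\pi(y-\pi q)$, and $R\pi'=0$ if $l>j$. Hence
$$\langle z_n-\bar v_n,d_n\rangle\le\langle v-\bar v_n,d_n\rangle+\big[\delta+\delta'+Mr^{-1}(n^{-1}+2^{-l})\big]\|d_n\|+n^{-2}, \tag{20}$$
where $\delta'$ may be omitted if $l>j$.

By (11) and Lemma 5.2(i),
$$|\langle v,b\rangle|\le\tfrac18(\delta^2+\delta'^2)+3\Lambda_j^{1.02}.$$
The two quadratic penalties in $g(q)$ sum to at least $\frac14(\delta^2+\delta'^2)-\|\xi_n\|^2$. On the other hand, consider the functions $g_{\pi'b,\pi b,\cdot}$ for the endpoints of the current edge (for $w_0$ in stage $0$). A convex combination of them shows that
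$$\psi_j(q)\ge\langle\bar v_n,\xi_n\rangle-\bar c_n-3\Lambda_j^{1.02}-\|\xi_n\|^2.$$
Together with (19), these bounds give
$$\langle v-\bar v_n,\xi_n\rangle\ge c_m-\bar c_n+\tfrac18(\delta^2+\delta'^2)-6\Lambda_j^{1.02}-Mn^{-2}. \tag{21}$$
Since $\|v-\bar v_n\|\le4$, it follows that
$$c_m+\delta^2+\delta'^2\le M(n^{-1}+\Lambda_j^{1.02}). \tag{22}$$

(4°) *Stage $0$.* Here $\bar v_n=0$ and $d_n=-R_j\xi_n$. By (22), $\delta+\delta'\le Mn^{-1/2}$.

If $\alpha_j(y)\ne\alpha$, then $R_jv=0$ and $\langle v,d_n\rangle=0$. Otherwise $R_jv=v$, and (21) gives $\langle v,d_n\rangle\le2\Lambda_j+Mn^{-2}$. In either case, (18) and (20) give
$$D_{n+1}-D_n\le Mr^{-2}\big(\Lambda_j+n^{-3/2}+2^{-j}n^{-1}\big).$$
Since $N_0\Lambda_j=2^{-j}$ and $\log N_0\le j^4$, the total increase of $D_n$ during stage $0$ is at most
$$Mj^{1/5}(j^{-1/2}+j^42^{-j})=o(1).$$

(5°) *Localization in the later stages.* Let $n$ belong to stage $i$ of turn $k$. By (22) and (16), $\delta^2\le M2^j\Lambda_j$. So $\alpha_j(y)=\alpha$ by (14). We claim that
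$$\langle R(v-\bar v_n),\xi_n\rangle\ge c_m-\bar c_n-Mn^{-1.01},\qquad\delta\le Mn^{-1/2}, \tag{23}$$
and that $\delta'\le Mn^{-1/2}$ if $k\le j+1$.

Suppose first that $k\le j+1$. Then $R=R_j$ fixes $v$ and $\bar v_n$, and $\Lambda_j^{1.02}\le\Lambda_{j+2}^{1.01}\le n^{-1.01}$. The claim follows from (21) and (22).

Suppose now that $k\ge j+2$. By (22) and (16),
$$c_m\le M(2^{j+2}\Lambda_{j+2}+\Lambda_j^{1.02})<\Lambda_{j+1}.$$
So $w_m$ has no $\mathbf e_j$-component, and $v=Uw_m-u_{jj\alpha}(y')$.

We repeat the comparison of (3°), this time with $g_{y',\pi b,i-1}$ and $g_{y',\pi b,i}$. These have the same $y'$ and the same label as $g$, so all terms involving $y'$ cancel. For large $h$ we have $2\Lambda_h^{1.02}\le\Lambda_{h+1}^{1.01}$. Hence (11), Lemma 5.2(i) and (16) give
$$|\langle Uw_m,b\rangle|\le\tfrac18\delta^2+c_m^{1.01},\qquad|\langle\bar U\omega_n,b\rangle|\le n^{-1.01}.$$
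The comparison therefore yields
$$\langle Uw_m-\bar U\omega_n,\xi_n\rangle\ge c_m-c_m^{1.01}-\bar c_n+\tfrac18\delta^2-Mn^{-1.01}.$$
As $c_m^{1.01}\le c_m/2$, we obtain $c_m+\delta^2\le M/n$.

It follows that $c_m^{1.01}\le Mn^{-1.01}$, and that $c_m\le M2^k\Lambda_k\le\Lambda_{k-1}$. The latter shows that $w_m$ involves only levels at least $k-1$. Thus $R(v-\bar v_n)=Uw_m-\bar U\omega_n$, and (23) is proved.

(6°) *The increase of $D_n$ in the later stages.* The vector $\nu_i$ involves only levels $k$ and $k+1$, and $U$ and $\bar U$ have the same label. So (9) and (5°) give
$$\|(U-\bar U)\nu_i\|\le Mn^{-1/2}/\rho_{k+1}.$$
Since $U$ and $\bar U$ are isometries,
$$\langle v-\bar v_n,\bar U\nu_i\rangle\le\langle w_m-\omega_n,\nu_i\rangle+Mn^{-1/2}/\rho_{k+1}.$$
Combining this with (23), we get
$$\begin{aligned}\langle v-\bar v_n,d_n\rangle\le{}&\big[t_n\langle w_m,\nu_i\rangle-c_m\big]+\big[\bar c_n-t_n\langle\omega_n,\nu_i\rangle\big]\\&+M\epsilon_in^{-1/2}/\rho_{k+1}+Mn^{-1.01}.\end{aligned}$$

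The first bracket is nonpositive by Lemma 5.2(iii), and the second is bounded in (17). By (16) we have $1/\rho_{k+1}\le n^{0.493}$ and $r^{-1}\le k^2\le n^{0.001}$. Therefore
$$\langle v-\bar v_n,d_n\rangle\le c_i+Mn^{-1.005}.$$
Since $\|d_n\|\le Mk^2/n$, (18) and (20) now give
$$D_{n+1}-D_n\le Mr^{-2}\big(c_i+n^{-1.005}+k^22^{-k}n^{-1}\big).$$

Turn $k$ has $k^2$ stages, and the term $c_i$ contributes at most $N_ic_i=2^{-k}$ in each. Over the same turn, $\sum1/n\le k^4$. Moreover, $N_0\ge2^j$. So the total increase of $D_n$ after stage $0$ is at most
$$Mj^{1/5}\Big(2^{-j/200}+\sum_{k\ge j}k^62^{-k}\Big)=o(1).$$

(7°) *Conclusion.* By (15), (4°) and (6°), for large $j$ we have $D_n\le1/16$ for all $n\ge j$. At the first time $n$ of a turn $k\ge j+2$, we have $\|R_{k-1}\bar v_n\|=\|\omega_n\|\ge1/2$. Hence, at these times,
$$\|R_{k-1}(x_n-2b)\|\ge r/4.$$
The projections $R_{k-1}$ tend to zero pointwise as $k\to\infty$. So $\{x_n\}$ cannot converge in norm.

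This holds for all stepsizes in $[\underline\gamma,\bar\gamma]$ and for all $b\in B$ outside the three sets of (1°). Their outer measure tends to zero as $j\to\infty$, which completes the proof. $\square$

**Remark 5.1** The null set must depend on $\chi$, since for each $b$ one could start at a solution. It does not depend on the stepsizes. The theorem therefore covers every adaptive rule whose steps stay in a compact subinterval of $]0,2[$.

## 6 Gaussian Perturbations and the Proximal Point Algorithm

In this section $f$ and $\phi$ are the functions defined in (12).

**Corollary 6.1** *Let $x_0\in\ell^2$, and let $b$ be a Gaussian random vector in $\ell^2$ with any mean and with covariance of rank at least three. Almost surely, for every admissible stepsize sequence, the GPA for (1) with $C=\ell^2$ converges weakly to a solution and has no norm-convergent subsequence.*

*Proof* Write $b=b_1+b_2$, where $b_1$ and $b_2$ are independent and $b_1$ is a nondegenerate Gaussian vector in a three-dimensional subspace. Condition on $b_2$ and apply Theorem 5.1. By Theorem 2.1, a norm-convergent subsequence would force the whole sequence to converge in norm. $\square$

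The same phenomenon occurs for the proximal point algorithm, for which Güler [6] gave the first example of weak but not strong convergence.

**Corollary 6.2** *There is a proper lower semicontinuous convex function $h$ on $\ell^2$ such that $h-\langle b,\cdot\rangle$ has a minimizer for every $b$ and the following holds. For every $u_0$ and every affine subspace $V$ with $3\le\dim V<\infty$, the sequence*
$$u_{n+1}:=\mathrm{prox}_{h-\langle b,\cdot\rangle}(u_n)$$
*fails to converge in norm for almost every $b\in V$.*

*Proof* Take $h:=(\phi-\frac12\|\cdot\|^2)^*$. The minimizers of $h-\langle b,\cdot\rangle$ form the nonempty set $\partial(\phi-\frac12\|\cdot\|^2)(b)$. By Proposition 2.1(i), the points $x_n:=u_n+b$ satisfy
$$x_{n+1}=\mathrm{prox}_h(x_n)+b=x_n-(\nabla f(x_n)-b).$$
Apply Theorem 5.1 with $\chi(b)=u_0+b$ and $\gamma_n\equiv1$. $\square$

## 7 Conclusions

Weak but not strong convergence of the GPA is not confined to a negligible set of problems. For one smooth convex objective on $\ell^2$, it occurs almost everywhere in every affine family of linear perturbations with at least three and finitely many parameters. This holds from any fixed starting point and for all admissible stepsizes. No problem behaves in this way on all translates of a line or a plane.

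Hence Gaussian perturbation of the objective cannot replace the modifications in [2], which converge in norm on the same problems for every $b$.

Our counterexample is unconstrained. We have not decided whether the same behavior is possible for linear objectives on a bounded convex set. Nor have we decided whether the dense set of translates in Theorem 4.1 can always be taken to be residual.
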